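# The Critical Convergence Rate for Lyapunov Event-Triggered Stabilization

Claude

*Autonomous unpublished manuscript*

**Abstract.** A control Lyapunov function (CLF) certifies a convergence rate for a continuous-time controller. We determine how fast this rate must be to guarantee an event-triggered stabilizer. We consider $C^1$ systems, possibly non-affine, whose equilibrium input is interior to the input set, and $C^1$ CLFs whose feedback is locally bounded and continuous at the equilibrium. Let $k$ be the size of the largest uncontrollable Jordan block of the linearization on the imaginary axis, and let the nonlinearity acting on these modes have order $1+\alpha$. If the CLF certifies that state and input decay as $o(t^{-k/\alpha})$, then a controller with locally uniform dwell time makes every solution converge *exponentially*, using *finitely many* events. The price is an arbitrarily small additive tolerance in the bound on the CLF. For $k=0$ no rate is needed. For every $k\ge1$ and $\alpha>0$ the threshold is sharp in this class. At the rate $O(t^{-k/\alpha})$ both conclusions can fail, and at any slower power, convergence with a positive dwell time can be impossible.

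## 1. Introduction

The theorems of Artstein [3] and Sontag [4] turn a control Lyapunov function into a stabilizing controller that acts in continuous time. A digital controller can change the input only at isolated instants, called events, and these must be separated by a positive *dwell time*. Away from the equilibrium this restriction is harmless, since fast sampling brings the state into any prescribed neighborhood of the origin [5]. The difficulty lies in exact convergence, for which the sampling may have to become faster and faster.

Proskurnikov and Mazo asked whether a CLF with a known convergence rate always yields an event-triggered stabilizer, first for exponential rates [1] and then for general ones [2]. They proved that it does under a non-degeneracy condition, which ties the length and direction of the closed-loop velocity to the gradient of the CLF. They also pointed out that CLFs satisfying their assumptions can be hard to find. This leaves open what the convergence rate guarantees by itself.

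We show that the answer is governed by a critical exponent $\kappa=k/\alpha$, which can be read off the plant at its equilibrium. A rate faster than $t^{-\kappa}$ guarantees a positive dwell time with no non-degeneracy condition. In fact the events can be made to stop, and the convergence becomes exponential even if the continuous-time loop converges only polynomially (Theorem 1). No power rate slower than $t^{-\kappa}$ guarantees convergence with a positive dwell time, whatever the triggering rule (Theorem 2). For systems satisfying the Lie algebra rank condition, the acceleration to exponential convergence needs no CLF at all (Theorem 3).

## 2. Preliminaries and problem setup

A prime denotes a Jacobian matrix. The letters $c,C$ stand for positive constants that may change from line to line.

### 2.1 Control Lyapunov functions and their rates

Consider the system
$$\dot x=F(x,u),\qquad x\in\mathbb R^n,\quad u\in U\subseteq\mathbb R^m. \tag{1}$$
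Throughout the paper, $F\in C^1(\mathbb R^n\times\mathbb R^m)$, $F(0,0)=0$, and $U$ is closed and contains $0$ in its interior.

Let $V\in C^1(\mathbb R^n)$ be positive definite and radially unbounded. Put $W(x,u)=V'(x)F(x,u)$ and $\Omega(v)=\{x:V(x)\le v\}$.

**Definition 1** (cf. [2]). Let $\gamma$ be locally Lipschitz on $[0,\infty)$, with $\gamma(0)=0$ and $\gamma(v)>0$ for $v>0$. We call $V$ a *CLF with rate $\gamma$* and feedback $\mathcal U:\mathbb R^n\to U$ if
$$W(x,\mathcal U(x))\le-\gamma(V(x))\qquad\forall x. \tag{2}$$
If $\gamma$ is linear, $V$ is an *exponentially stabilizing* CLF (ES-CLF).

**Assumption 1.** The map $\mathcal U$ is locally bounded and continuous at $x=0$, with $\mathcal U(0)=0$.

The feedback may be discontinuous at all other points. Let $\beta(v,t)$ solve $\dot\beta=-\gamma(\beta)$, $\beta(v,0)=v$. Solutions of the continuous-time loop, where they exist, obey $V(x(t))\le\beta(V(x(0)),t)$.

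The function $\gamma$ alone says little about the state, because it changes when $V$ is replaced by an increasing function of $V$. We therefore measure the *certified rate* by
$$\varrho(t)=\sup\{|x|+|\mathcal U(x)|:\ V(x)\le\beta(1,t)\}. \tag{3}$$
This function is non-increasing, and it tends to zero under Assumption 1.

### 2.2 CLF and event-triggered control

An event-triggered controller keeps the input constant between events $0=t_0<t_1<\dots$. The *dwell time* of a solution is $\inf_j(t_{j+1}-t_j)$. It is *locally uniformly positive* if it is bounded away from zero on every compact set of initial states. As in [1], a controller is any causal map from the state trajectory to the input, and stabilization means that all solutions tend to zero.

Known guarantees of a dwell time use extra structure. Tabuada [6] needs an input-to-state stability estimate with Lipschitz gains, and the formula in [7] is for affine systems. The rule in [8] applies more widely but need not give a dwell time. Sampled-data stabilization with a positive period is known at singular points [9], under the sufficient conditions of [10], and for locally Lipschitz, locally exponentially stabilizing feedbacks [11].

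The closest results are those of [1, 2]. They require $V'$ to be locally Lipschitz and $\bar F(x)=F(x,\mathcal U(x))$ to satisfy
$$|V'|\,|\bar F|+|\bar F|^2\le M|V'\bar F|$$
with a locally bounded function $M$. We drop both requirements. Our theorem does not contain theirs, which also covers some slow CLFs and some feedbacks that are discontinuous at the origin.

### 2.3 The critical exponent. Problem setup

Let $A=F'_x(0,0)$ and $B=F'_u(0,0)$. The Kalman decomposition gives a matrix $S$ of full row rank such that $SA=JS$ and $SB=0$, where $J$ carries exactly the uncontrollable eigenvalues of $(A,B)$ on the imaginary axis, with their multiplicities. The *critical coordinates* $z=Sx$ obey
$$\dot z=Jz+h(x,u),\qquad h(x,u)=S\big(F(x,u)-Ax-Bu\big). \tag{4}$$
Let $k$ be the size of the largest Jordan block of $J$, with $k=0$ if there are no such eigenvalues.

**Assumption 2.** For some $\alpha>0$ and all $(x,u)$ near the origin,
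$$|h'(x,u)|\le C(|x|+|u|)^\alpha. \tag{5}$$

This holds with $\alpha=1$ for every $C^2$ system and with $\alpha=2$ for every odd $C^3$ system. It is void if $k=0$. The *critical exponent* is
$$\kappa=k/\alpha .$$
We also let $\lambda_*$ be the least value of $|\operatorname{Re}s|$ over the uncontrollable eigenvalues $s$ with $\operatorname{Re}s<0$, and put $\lambda_*=\infty$ if there are none. Uncontrollable eigenvalues with $\operatorname{Re}s>0$ are allowed.

**Problem.** Find the certified rates $\varrho$ that guarantee an event-triggered stabilizer with a positive dwell time.

## 3. Event-triggered controller design

The design works under the condition
$$\varrho(t)=o(t^{-\kappa})\qquad\text{as }t\to\infty. \tag{6}$$

A *schedule* is a finite list of pairs $(u_i,\tau_i)\in U\times(0,\infty)$. To run it means to apply the values $u_i$ in turn for the times $\tau_i$, and then to put $u=0$ forever.

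The controller has parameters $\sigma\in(0,1)$ and $\delta>0$. At an event $t_j$ it acts in one of two ways.

* **Approach.** If $V(x(t_j))>\delta$, it applies $u_j=\mathcal U(x(t_j))$ until
$$t_{j+1}=\min\Big\{t_j+1,\ \inf\{t>t_j:W(x(t),u_j)=-\sigma\gamma(V(x(t)))\}\Big\}. \tag{7}$$
* **Landing.** If $V(x(t_j))\le\delta$, it runs the schedule that Lemma 2 below assigns to $x(t_j)$.

The approach phase is the algorithm of [1, 2] with a cap on the holding time. The landing phase places the state exactly on a trajectory that converges without further control.

### 3.1 The approach phase

**Lemma 1.** *Let Assumption 1 hold and let $R>\delta$. For $x(0)\in\Omega(R)$, the holding times in the approach phase have a common positive lower bound, and the duration and the number of events of this phase are bounded. During the phase, $V(x(t))\le\beta(V(x(0)),\sigma t)$.*

*Proof.* Rule (7) ensures $\dot V\le-\sigma\gamma(V)$. This gives the last claim and keeps the solution in $\Omega(R)$.

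On the compact set $\Omega(R)\times\overline{\mathcal U(\Omega(R))}$, the map $F$ is bounded and the function $W+\sigma\gamma(V)$ is uniformly continuous. At the start of each holding interval this function is at most $-(1-\sigma)\min_{[\delta,R]}\gamma<0$. The time it needs to reach zero is therefore bounded below.

Finally, if $\beta(R,\sigma t_R)\le\delta$, the landing starts by time $t_R+1$. ∎

### 3.2 Dwell time positivity and finiteness of the number of events

The following key lemma is proved in the Appendix.

**Lemma 2.** *Let Assumptions 1 and 2 and condition (6) hold, and let $0<\lambda<\lambda_*$. There exists $\delta>0$ with the following property. For every $\varepsilon>0$ there are $N$, $\tau>0$ and $C$ such that each $x_0\in\Omega(\delta)$ has a schedule of $N$ pairs, with all $\tau_i\ge\tau$, whose solution satisfies*
$$V(x(t))\le\beta(V(x_0),t)+\varepsilon,\qquad |x(t)|\le Ce^{-\lambda t}\qquad\forall t\ge0. \tag{8}$$
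*If $\lambda_*=\infty$ and $\lambda>|A|$, the solution is at the origin when the schedule ends.*

**Theorem 1.** *Let Assumptions 1 and 2 and condition (6) hold. Fix $\sigma\in(0,1)$, $\varepsilon>0$ and $\lambda\in(0,\lambda_*)$, and take $\delta$ and the schedules from Lemma 2. Then, on every compact set of initial states:*

1. *the dwell time is uniformly positive;*
2. *the total number of events on $[0,\infty)$ is bounded, and $u=0$ after the last event;*
3. *with a constant $C$ common to these initial states,*
$$V(x(t))\le\beta(V(x(0)),\sigma t)+\varepsilon,\qquad |x(t)|\le Ce^{-\lambda t}\qquad\forall t\ge0. \tag{9}$$

*If $\lambda_*=\infty$ and $\lambda>|A|$, every solution reaches the origin in finite time.*

*Proof.* By Lemma 1, the landing starts at a bounded time $t_*$, after boundedly many uniformly separated events. It adds $N+1$ events, separated by at least $\tau$. For $t\ge t_*$,
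$$\beta(V(x(t_*)),t-t_*)\le\beta(V(x(0)),\sigma t_*+t-t_*)\le\beta(V(x(0)),\sigma t).$$
Hence Lemma 1 and (8) give (9). The last claim is that of Lemma 2. ∎

**Remark 1.** For a fixed $\varepsilon$, (9) does not assert Lyapunov stability. To obtain it, use $u\equiv0$ when $x(0)=0$, and use $\varepsilon=2^j$ when $2^j\le V(x(0))<2^{j+1}$, $j\in\mathbb Z$. Then $V(x(t))\le2V(x(0))$. Every solution still converges exponentially with finitely many events, and the bounds are uniform on compact sets that exclude the origin.

For the polynomial CLFs considered in [1], condition (6) follows from an inequality between exponents.

**Corollary 1.** *Let Assumptions 1 and 2 hold. Suppose that $\gamma(v)=cv^p$ with $p>1$, and that $V(x)\ge c(|x|+|\mathcal U(x)|)^q$ near the origin for some $q>0$. If $kq(p-1)<\alpha$, then Theorem 1 applies.*

*Proof.* Here $\beta(1,t)=O(t^{-1/(p-1)})$, so $\varrho(t)=O(t^{-1/(q(p-1))})$. ∎

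**Corollary 2.** *Suppose that $(A,B)$ has no uncontrollable eigenvalue on the imaginary axis. If a continuous feedback with $\mathcal U(0)=0$ makes the origin globally asymptotically stable, then Theorem 1 applies with a suitable $V$.*

*Proof.* Kurzweil's converse theorem [16] gives a smooth, positive definite, radially unbounded $V$ with $W(x,\mathcal U(x))<0$ for $x\ne0$. Let $\gamma_0(s)$ be the minimum of $-W(x,\mathcal U(x))$ on $\{V=s\}$. Then (2) holds with $\gamma(v)=\inf_{s\ge0}(\gamma_0(s)+|v-s|)$. Since $\kappa=0$, condition (6) is automatic. ∎

The next theorem, proved in Section 4, shows that the exponent in (6) cannot be lowered and that $o$ cannot be replaced by $O$.

**Theorem 2.** *Let $k\ge1$ and $\alpha>0$. In each of the following cases there is a system with a CLF and a continuous feedback that satisfies Assumptions 1 and 2 with these $k,\alpha$ and has the stated properties.*

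* *(a) $\varrho(t)=O(t^{-\kappa})$, but no nonzero solution converges to the origin exponentially, and none converges with finitely many events.*
* *(b) For a prescribed $a\in(0,\kappa)$, $\varrho(t)=O(t^{-a})$, but no solution with $z(0)\ne0$ converges to the origin under an input with a positive dwell time.*

### 3.3 Extension: systems without a smooth CLF

Many systems, including nonholonomic ones, have no $C^1$ CLF. Under the Lie algebra rank condition, open-loop convergence can take its place, and no uniformity in the initial state is needed.

**Theorem 3.** *Let Assumption 2 hold. Suppose that the vector fields $F(\cdot,u)$, $u\in U$, are $C^\infty$ and generate a Lie algebra of rank $n$ at every point. The following are equivalent.*

1. *Every initial state has a bounded measurable input for which $|x(t)|+|u(t)|=o(t^{-\kappa})$.*
2. *For every $\lambda\in(0,\lambda_*)$, every initial state has a schedule for which $x(t)=O(e^{-\lambda t})$. On compact sets of initial states, the number of events is bounded and the dwell time is uniformly positive.*

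The proof is at the end of the Appendix.

## 4. Examples

For $\dot x=u^3$ one has $\kappa=1/2$. With $V=x^2$ and $1/3<s\le1$, the feedback $\mathcal U(x)=-|x|^s\operatorname{sgn}x$ gives $\varrho(t)\asymp t^{-s/(3s-1)}$. Thus (6) holds exactly when $s<1$.

The second example of [1] contains the equation $\dot x_1=-x_1^3+x_1x_2^2$ and also has $\kappa=1/2$. Its rate $t^{-1/2}$ lies on the threshold and cannot be accelerated, because $\frac{d}{dt}|x_1|\ge-|x_1|^3$.

### 4.1 A chain of oscillators

Both parts of Theorem 2 use the system
$$\dot z_j=\mathrm i z_j+z_{j+1}\quad(j<k),\qquad \dot z_k=\mathrm i z_k+w,\qquad z\in\mathbb C^k\cong\mathbb R^{2k}. \tag{10}$$
Its matrix $J$ has Jordan blocks of size $k$ at $\pm\mathrm i$. For $a>0$, put $a_j=a+j-1$ and $b=1+k/a$.

**Lemma 3.** *There are $M>0$ and a continuous $\varphi:\mathbb C^k\to\mathbb C$ with $|\varphi(z)|\le M|z_1|^b$ such that, for every $q>a_k$, some positive definite, radially unbounded $V_0\in C^1$ satisfies, along (10),*
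$$\dot V_0\le-cV_0^{1+1/q}+CV_0^{1-a_k/q}\,|w-\varphi(z)|,\qquad |z_j|\le CV_0^{a_j/q}. \tag{11}$$

*Proof.* First omit the terms $\mathrm i z_j$. Homogeneity will refer to the dilations $z_j\mapsto s^{a_j}z_j$, $s>0$.

We begin with homogeneous backstepping (cf. [18]). Fix $q_0>a_k$ and define
$$e_1=z_1,\qquad \phi_j=-c_j|e_j|^{1/a_j}e_j,\qquad e_{j+1}=z_{j+1}-\phi_j,\qquad E_j=\sum_{l\le j}|e_l|^{q_0/a_l}.$$
These functions are $C^1$ and homogeneous. Along the first $j$ equations, with $\phi_j$ in place of $z_{j+1}$ (or of $w$),
$$\dot E_j=H_j-c_j(q_0/a_j)|e_j|^{(q_0+1)/a_j}.$$
Here $H_j$ is continuous, homogeneous of degree $q_0+1$, and independent of $c_j$. By induction it is negative at the nonzero points of $\{e_j=0\}$. By compactness of $\{E_j=1\}$, a large $c_j$ makes $\dot E_j$ negative definite. Thus $E=E_k$ strictly decreases under $w=\phi_k$.

Let $\varphi_M(z)$ be the projection of $\phi_k(z)$ onto the disc of radius $M|z_1|^b$ about zero. It is continuous and, like $\phi_k$, homogeneous of degree $a+k=ab$. Since $|\varphi_M|\le|\phi_k|$, there is a $\Delta>0$, independent of $M$, such that solutions with $w=\varphi_M$ and $E(z(0))=1$ satisfy $\frac12\le E\le2$ on $[0,\Delta]$.

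We claim that, for some $M$ and some $\vartheta<1$, all these solutions have $E(z(\Delta))\le\vartheta$. Otherwise the Arzelà–Ascoli theorem gives a uniform limit $z$ of such solutions, as $M\to\infty$, with $E(z(\Delta))\ge1$. The function $z_1$ and its derivatives $z_2,\dots,z_k$ never vanish together, so the zeros of $z_1$ are isolated. At all other times the projection is inactive for large $M$. By dominated convergence, $z$ solves the system with $w=\phi_k$. This contradicts the strict decrease of $E$.

Put $\varphi=\varphi_M$ for this $M$. Rescaling and iterating the claim shows that $w=\varphi$ is asymptotically stabilizing. By Rosier's theorem [19], a continuous, homogeneous, asymptotically stable vector field has a $C^1$ homogeneous strict Lyapunov function of any degree exceeding the largest weight. Let $V_0$ be such a function of degree $q$. Homogeneity gives (11).

Finally, $\varphi$ commutes with the rotations $z\mapsto e^{\mathrm i s}z$. We may therefore average $V_0$ over them. The terms $\mathrm i z_j$ then contribute nothing to $\dot V_0$. ∎

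We also use the following observation.

**(∗)** *Suppose that $|w|\le C|z_1|^b$ in (10), $z(0)\ne0$ and $z(t)\to0$. Then $e^{\nu t}|z(t)|\to\infty$ for every $\nu>0$, and $w$ does not vanish identically on any half-line.*

Indeed, $z$ never vanishes, by Gronwall's inequality. Moreover, $w=o(|z|)$, and a suitable inner product satisfies $\operatorname{Re}\langle z,Jz\rangle\ge-\frac\nu2\langle z,z\rangle$. This gives the first claim. The second holds because no nonzero solution of $\dot z=Jz$ tends to zero.

### 4.2 Example 1. The critical rate: proof of Theorem 2(a)

Let $\psi:\mathbb C\to\mathbb C$ be smooth and compactly supported, with $\psi(s)=s$ for $|s|\le M$. Define
$$f(z_1,u)=|z_1|^b\,\psi(u/|z_1|),\qquad f(0,u)=0.$$
Then $|f|\le C|z_1|^b$, and $f$ is $C^1$ with $|f'|\le C|z_1|^{b-1}$.

Take $a=\kappa$, so that $b=1+\alpha$, and consider (10) with $w=f(z_1,u)$, $u\in\mathbb C$. Here $B=0$ and (5) holds. The feedback $\mathcal U_0(z)=\varphi(z)/|z_1|^{b-1}$, extended by zero, is continuous because $|\mathcal U_0(z)|\le M|z_1|$. It gives $w=\varphi(z)$. By (11), $V_0$ is a CLF with $\beta(1,t)=O(t^{-q})$, and so $\varrho(t)=O(t^{-\kappa})$.

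By (∗), no nonzero solution converges exponentially. If the input is eventually constant and $z\to0$, then $w$ eventually vanishes: either $u=0$, or $u/|z_1|$ leaves the support of $\psi$. This is also excluded by (∗). ∎

### 4.3 Example 2. Slower rates: proof of Theorem 2(b)

Let $0<a<\kappa$, so that $b=1+\alpha+2\theta$ with $\theta>0$. Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $[-1,1]$ and to $0$ outside $[-2,2]$. Add to (10) a real state $y$, and use two inputs $u_1,u_2\in\mathbb C$:
$$w=f(z_1,u_1)\,\chi\!\left(\frac{y}{|z_1|^{1+2\theta}}\right),\qquad \dot y=-y+|u_2-z_1|^{1+\theta}, \tag{12}$$
with $w=0$ when $z_1=0$. The state $y$ records how well $u_2$ tracks the rotating signal $z_1$, and poor tracking disconnects $u_1$.

The derivative of $w$ in $y$ is $O(|z_1|^\alpha)$, and its other derivatives are $O(|z_1|^{b-1})$. Hence the system is $C^1$, its critical coordinates are $z$, and (5) holds.

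*The certified rate.* Use the feedback $u_1=\mathcal U_0(z)$, $u_2=z_1$, and take $q>\max\{a_k,1/(2\theta)\}$. Then $\dot y=-y$. Also $w=\varphi(z)$ unless $|z_1|^{1+2\theta}<|y|$, so
$$|w-\varphi(z)|\le M|y|^{b/(1+2\theta)}.$$
Applying Young's inequality in (11) gives
$$\dot V_0\le-cV_0^{1+1/q}+C_1|y|^\ell,\qquad \ell=\frac{q+1}{a(1+2\theta)}>1.$$
Therefore $V=V_0+2C_1|y|^\ell$ is a CLF with $\gamma(v)=c\min\{v,v^{1+1/q}\}$, and $\beta(1,t)=O(t^{-q})$. Since $q/\ell\ge a$, we obtain $\varrho(t)=O(t^{-a})$.

*Failure of every dwell time.* Suppose that the input has dwell time at least $\tau>0$, that $z(0)\ne0$, and that $z(t)\to0$. Each interval $[t-2\tau,t]$ contains a subinterval $[t',t'+\tau]$ inside which $u_2$ is constant. Since $w=o(|z|)$, for large $t$ we have $|z(t')|\ge c|z(t)|$ and
$$z(t'+s)=e^{Js}z(t')+o(|z(t')|),\qquad 0\le s\le\tau.$$

Consider the linear map that sends $(z,u_2)$ to the function $s\mapsto u_2-(e^{Js}z)_1$ on $[0,\tau]$. It is injective, because $e^{\mathrm is}$ times a nonzero polynomial is not constant. The $L^{1+\theta}$ norm of this function is therefore at least $c|z|$, whatever $u_2$ is. Integrating the equation for $y$ gives, for large $t$,
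$$y(t)\ge c|z(t)|^{1+\theta}-e^{-t}|y(0)|.$$

By (∗), the last term is negligible. Hence $y(t)>2|z_1(t)|^{1+2\theta}$, and so $w(t)=0$, for all large $t$. This contradicts (∗). ∎

### 4.4 Example 3. A polynomial system

The loss of dwell time is not only an effect of low smoothness. Consider
$$\dot z=\big(\mathrm i+(u-\operatorname{Re}z)^2-|z|^4\big)z,\qquad z\in\mathbb C,\quad u\in\mathbb R,$$
for which $\kappa=1/2$. With $V=|z|^2$, the linear feedback $u=\operatorname{Re}z$ gives $\dot V=-2V^3$ and $\varrho(t)\asymp t^{-1/4}$. The smooth function $Ve^{-1/V^2}$ is even an ES-CLF, with $\gamma(v)=4v$.

Suppose that a nonzero solution tends to zero with dwell time at least $\tau>0$. Put $R=|z|$, and divide the time axis into intervals with lengths in $[\tau,2\tau]$ on which $u$ is constant. Infinitely many of these intervals must end with $R$ no larger than its value $R_0$ at their start.

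Since $\frac{d}{dt}R^{-4}\le4$, we have $|R^{-4}-R_0^{-4}|\le8\tau$ throughout such an interval, and so $R=R_0(1+o(1))$. The argument of $z$ grows at unit speed, so $\int(u-\operatorname{Re}z)^2dt\ge cR_0^2$ over the interval. The increment of $\ln R$ is then at least $cR_0^2-CR_0^4$, which is positive for small $R_0$. This is a contradiction. An ES-CLF alone therefore does not guarantee an event-triggered stabilizer with a positive dwell time.

## 5. Conclusion

Under Assumptions 1 and 2, the rate $t^{-k/\alpha}$ separates two regimes. A faster certified rate always gives exponential convergence with finitely many events. A slower power rate does not guarantee convergence with any positive dwell time.

Several questions remain. We do not know whether the rate $O(t^{-k/\alpha})$ itself guarantees a dwell time. The systems in Theorem 2(b) are only claimed to be $C^1$, so the dwell-time threshold may be lower for smoother plants. Finally, Lemma 2 is an existence result. Its schedules use the exact model, and we give no estimates of $N$, $\tau$ and $C$ and no guarantee under disturbances.

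## Appendix. Proofs of Lemma 2 and Theorem 3

We first use the CLF to construct schedules that depend continuously on the initial state and bring it close to the origin. We then correct the solutions so that they converge exponentially, at the cost of moving their initial points slightly. Brouwer's theorem undoes this displacement.

Several ingredients are classical. The first step uses Artstein's partition of unity [3]. The correction is a Lyapunov–Perron shadowing argument [12], of a kind applied to hyperbolic control systems in [13]. Fixed-point proofs of exact reachability appear in [14], and deriving exact steering from decay is in the spirit of Russell's principle [15]. Here hyperbolicity is missing, and the estimates in Steps 1 and 2 of Proposition 3 replace it.

A *bundle of length $T$* over a compact set $Z$ assigns to each $\zeta\in Z$ a schedule of total duration $T$, with input $u_\zeta$, and a corresponding solution $\xi_\zeta$ on $[0,T]$. The number of pairs must be independent of $\zeta$. The pairs and $\xi_\zeta(0)$ must be continuous in $\zeta$. By compactness, the holding times in a bundle have a positive lower bound.

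**Proposition 1.** *For any $v,\eta>0$ and any integer $T\ge1$, there is a bundle of length $T$ over $\Omega(v)$ with $\xi_\zeta(0)=\zeta$ and*
$$V(\xi_\zeta(t))\le\beta(V(\zeta),t)+\eta,\qquad u_\zeta(t)\in\mathcal U\big(\Omega(\beta(v,\lfloor t\rfloor)+\eta)\big). \tag{13}$$
*Its restriction to $[0,j]$ is a bundle for each integer $1\le j\le T$.*

*Proof.* First let $T=1$, and fix $0<\eta_1<\gamma(v)/3$. By (2), finitely many open sets
$$\{x:W(x,u_i)<-\gamma(V(x))+\eta_1\},\qquad u_i\in\mathcal U(\Omega(v)),$$
cover $\Omega(v)$. Take a subordinate continuous partition of unity and mix it with a small multiple of the uniform weights. This gives continuous functions $\chi_i>0$ on $\Omega(v)$ with
$$\sum_i\chi_i=1,\qquad \sum_i\chi_i(x)W(x,u_i)\le-\gamma(V(x))+2\eta_1.$$

A *round* from $x$ applies the values $u_i$ in turn for the times $\Delta\chi_i(x)$, where $1/\Delta$ is a large integer. The state moves by $O(\Delta)$ during a round. By uniform continuity of $W(\cdot,u_i)$ near $\Omega(v)$, the endpoint $x^+$ satisfies
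$$V(x^+)\le E(V(x)),\qquad E(s)=s+\Delta(3\eta_1-\gamma(s)).$$

For small $\Delta$, the map $E$ is non-decreasing on $[0,v]$ and maps this interval into itself. We can thus perform $1/\Delta$ rounds, and they depend continuously on $\zeta$. Since $E$ is the Euler step for $\dot s=3\eta_1-\gamma(s)$, we obtain
$$V(\xi_\zeta(t))\le\beta(V(\zeta),t)+O(\eta_1+\Delta).$$
This proves the case $T=1$, with input values in $\mathcal U(\Omega(v))$.

For general $T$, use on $[j,j+1]$ such a bundle over $\Omega(\beta(v,j)+\eta)$, with accuracy $\eta_2$, evaluated at $\xi_\zeta(j)$. The function $\beta$ is locally Lipschitz in its first argument, so by induction the accumulated error is at most $C_T\eta_2$. For $\eta_2\le\eta/C_T$, every step is defined and (13) holds. ∎

Given a bundle, write $p_\zeta$ for its endpoint at time $T$, and redefine $\xi_\zeta=0$, $u_\zeta=0$ on $[T,\infty)$. The result solves (1) except for a jump at $T$. For a matrix $K$, put $L=A+BK$ and
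$$R_\zeta(t,d)=F(\xi_\zeta(t)+d,\ u_\zeta(t)+Kd)-F(\xi_\zeta(t),u_\zeta(t))-Ld.$$
For a spectral projection $P$ of $L$, define
$$G(t)=\begin{cases}e^{Lt}P,&t\ge0,\\-e^{Lt}(I-P),&t<0,\end{cases}\qquad (Q_\zeta d)(t)=\int_0^\infty G(t-s)R_\zeta(s,d(s))\,ds.$$
For a continuous weight $w\ge1$, let $\|d\|=\sup_{t\ge0}w(t)|d(t)|$ on Borel functions $d$.

**Proposition 2.** *Suppose that $w(t)|G(t-s)|$ is bounded for $t\ge0$, $0\le s\le T$. Suppose also that, for every $\zeta$:*

* *on the ball $\|d\|\le r$, the input $u_\zeta+Kd$ takes values in $U$, the integral $Q_\zeta d$ converges absolutely, and $Q_\zeta$ is $\frac12$-Lipschitz;*
* *$\|G(\cdot-T)p_\zeta\|\le\eta\le r/2$.*

*Then there are functions $d_\zeta$, continuous in $\zeta$ in the norm $\|\cdot\|$, such that $\|d_\zeta\|\le2\eta$ and $\xi_\zeta+d_\zeta$ is a solution of (1) on $[0,\infty)$ with input $u_\zeta+Kd_\zeta$.*

*Proof.* Since $Q_\zeta0=0$, the contraction principle gives a unique solution of
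$$d=G(\cdot-T)p_\zeta+Q_\zeta d \tag{14}$$
in the ball, and its norm is at most $2\eta$. It satisfies $\dot d=Ld+R_\zeta(t,d)$ almost everywhere. Its only jump is by $p_\zeta$ at $T$, which cancels the jump of $\xi_\zeta$. Hence $\xi_\zeta+d_\zeta$ is a solution.

For continuity, it suffices to check that the right side of (14) is continuous in $\zeta$ for a fixed $d$. The point $p_\zeta$ is continuous, and $R_\zeta(s,\cdot)$ does not depend on $\zeta$ for $s\ge T$. On $[0,T)$, the function $R_{\zeta'}(s,d(s))$ is bounded and tends to $R_\zeta(s,d(s))$ as $\zeta'\to\zeta$, except at finitely many $s$. Dominated convergence completes the proof. ∎

**Proposition 3.** *Let Assumption 2 hold and let $0<\lambda<\lambda_*$. There are $r,\eta_0,C_0>0$ such that the following holds for all $T\ge t_0\ge1$ and $0<\eta\le\eta_0$. Suppose that a bundle of length $T$ satisfies*
$$|\xi_\zeta(t)|+|u_\zeta(t)|\le r(t+t_0)^{-\kappa},\qquad 0\le t<T, \tag{15}$$
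*and that each of its solutions has a continuation $(\xi,u)$, solving (1), with*
$$|\xi(t)|+|u(t)|\le\eta T^{-\kappa},\qquad T\le t\le2T. \tag{16}$$
*Then there is a longer bundle over the same set whose solutions $x_\zeta$, continued with zero input, satisfy*
$$|x_\zeta-\xi_\zeta|\le C_0\eta\ \text{ on }[0,T),\qquad |x_\zeta|\le C_0\eta\ \text{ on }[T,\infty),\qquad \sup_{\zeta,t}e^{\lambda t}|x_\zeta(t)|<\infty. \tag{17}$$
*If $\lambda>|A|$, these solutions are at the origin when their schedules end.*

*Proof.* Increasing $\lambda$ slightly, we may assume that $A$ has no eigenvalue with real part $-\lambda$. Fix $\lambda<\mu<\mu_1<\lambda_*$. In this proof the constants $C$ do not depend on $r,t_0,T,\eta$ or the bundle, and we take $\eta\le r\le1$.

Choose $K$ so that the controllable eigenvalues of $L=A+BK$ have positive real parts. Let $P$ be the spectral projection of $L$ for $\operatorname{Re}s<0$. The corresponding eigenvalues are uncontrollable, so their real parts are at most $-\lambda_*$.

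We have $SL=JS$, and the imaginary eigenvalues of $L$ are exactly those of $J$. Hence $S$ is an isomorphism on the corresponding spectral subspace and vanishes on the others. Denote the inverse of this isomorphism by $S^+$. Then
$$G(t)=G_0(t)-\mathbf 1_{\{t<0\}}S^+e^{Jt}S,$$
where $|G_0(t)|\le Ce^{-\mu_1t}$ for $t\ge0$ and $|G_0(t)|\le Ce^{-c|t|}$ for $t<0$. Also $|e^{Jt}|\le C(1+|t|)^{k-1}$. If $k=0$, all terms involving $S$ are absent.

We use the weight
$$w(t)=(t+t_0)^\kappa\,e^{\mu\max\{t-T,0\}}.$$
It satisfies
$$\frac{w(t)}{w(s)}\le(1+t-s)^\kappa e^{\mu(t-s)}\quad(s\le t),\qquad \frac{w(t)}{w(s)}\le\Big(\frac{t+t_0}{s+t_0}\Big)^\kappa\quad(s\ge t). \tag{18}$$
In particular, $w(t)|G(t-s)|$ is bounded for $t\ge0$, $0\le s\le T$.

*Step 1: contraction.* Let $\|d\|\le r$. By (15), the arguments of $F$ in $R_\zeta(s,d(s))$ have norm at most $Cr(s+t_0)^{-\kappa}$. The inputs are therefore admissible for small $r$. On this range, $R_\zeta(s,\cdot)$ has a Lipschitz constant $\omega(r)$ that tends to zero with $r$.

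The critical component has a better bound. Indeed,
$$SR_\zeta(s,d)=h(\xi_\zeta+d,u_\zeta+Kd)-h(\xi_\zeta,u_\zeta),$$
so by (5) and $\kappa\alpha=k$ its Lipschitz constant is at most $Cr^\alpha(s+t_0)^{-k}$.

For $s\ge t$ we have $|e^{J(t-s)}|\le C(s+t_0)^{k-1}$. Together with (18), this bounds the Lipschitz constant of $Q_\zeta$ by
$$C\omega(r)+Cr^\alpha\sup_{t\ge0}\,(t+t_0)^\kappa\int_t^\infty(s+t_0)^{-1-\kappa}ds=C\omega(r)+\frac{Cr^\alpha}{\kappa}.$$
This is at most $\frac12$ for small $r$. The same estimates give absolute convergence.

*Step 2: the jump.* By (16), (18) and $t_0\le T$,
$$\|G_0(\cdot-T)p_\zeta\|\le Cw(T)|p_\zeta|\le C\eta.$$

For the critical part, the general bound on $e^{Jt}$ would lose a factor $T^{k-1}$. We use the continuation (16) instead. Along it, (5) gives $|h|\le C\eta T^{-\kappa-k}$. Hence (4) yields, for $0\le s\le T$,
$$|e^{Js}Sp_\zeta|\le|S\xi(T+s)|+CT^k\sup_{[T,2T]}|h|\le C\eta T^{-\kappa}.$$

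In a complex Jordan basis, each coordinate of $e^{Js}Sp_\zeta$ is a polynomial of degree less than $k$ times a factor of modulus one. The maximum modulus of such a polynomial on $[-T,0]$ is at most $C$ times its maximum modulus on $[0,T]$. This follows by rescaling to $T=1$ and using the equivalence of norms. The last estimate therefore extends to $-T\le s\le0$. Since $w\le(2T)^\kappa$ on $[0,T]$, we conclude that
$$\|G(\cdot-T)p_\zeta\|\le C\eta.$$

For small $\eta_0$, Proposition 2 now gives solutions $y_\zeta=\xi_\zeta+d_\zeta$ with inputs $\bar u_\zeta=u_\zeta+Kd_\zeta$ and $\|d_\zeta\|\le C\eta$. They satisfy $|y_\zeta|+|\bar u_\zeta|\le Cr$ everywhere, and $|y_\zeta(t)|\le C\eta e^{-\mu(t-T)}$ for $t\ge T$.

*Step 3: return to schedules.* Since $\mu>\lambda$, there is a $T_1>T$ with $e^{\lambda T_1}|y_\zeta(T_1)|\le\eta/2$ for all $\zeta$. Divide each original holding interval, and the interval $[T,T_1]$, into $l$ equal parts. On each part, freeze $\bar u_\zeta$ at its value at the left endpoint.

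The functions $d_\zeta$ are continuous in $\zeta$ and uniformly Lipschitz in time on $[0,T)$ and on $[T,T_1]$. Thus the new schedules are continuous in $\zeta$, and their inputs converge uniformly to $\bar u_\zeta$ on $[0,T_1)$ as $l\to\infty$. By Gronwall's inequality, for large $l$ their solutions $\tilde\xi_\zeta$, started at $y_\zeta(0)$, form a bundle with
$$|\tilde\xi_\zeta-y_\zeta|\le\tfrac12\eta e^{-\lambda T_1}\quad\text{on }[0,T_1].$$

Apply Proposition 2 to this bundle, now with $K=0$, with $w(t)=e^{\lambda t}$, and with $P$ the spectral projection of $A$ for $\operatorname{Re}s<-\lambda$. In this case $e^{\lambda t}|G(t)|\le Ce^{-c|t|}$. The Lipschitz constant of $Q_\zeta$ is thus at most $C\sup|F'_x-A|$, with the supremum taken over a ball of radius $Cr$. It is at most $\frac12$ if $r$ was chosen small enough. The jump term has norm at most $C\eta$.

We obtain solutions $x_\zeta=\tilde\xi_\zeta+\tilde d_\zeta$ with $|\tilde d_\zeta(t)|\le C\eta e^{-\lambda t}$. Because $K=0$, their inputs are still the schedules just constructed. This proves (17).

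If $\lambda>|A|$, then $P=0$. Equation (14) on $[T_1,\infty)$ then involves only the restriction of $\tilde d_\zeta$ to that half-line and has no jump term. By the contraction estimate, this restriction vanishes. ∎

**Proof of Lemma 2.** Take $r,\eta_0,C_0$ from Proposition 3. By (6), there is a $t_0\ge2$ such that $2\varrho(t-2)\le rt^{-\kappa}$ for all $t\ge t_0$. Put $v=\beta(1,t_0)$ and $\delta=v/2$. Then $\beta(v,t)=\beta(1,t+t_0)$.

Let $\eta\le\eta_0$ be so small that the closed $C_0\eta$-neighborhood of $\Omega(\delta)$ lies in $\Omega(v)$. Using (6) again, choose an integer $T\ge t_0$ with $2\varrho(T)\le\eta T^{-\kappa}$.

Apply Proposition 1 over $\Omega(v)$, with length $2T$ and an accuracy $\eta'\le\eta$ such that
$$\beta(1,t+t_0)+\eta'\le\beta(1,t+t_0-1)\qquad\text{for }0\le t\le2T.$$
Then (3) and (13) give $|\xi_\zeta(t)|+|u_\zeta(t)|\le2\varrho(t+t_0-2)$. The restriction to $[0,T]$ therefore satisfies (15) and (16). Proposition 3 provides a bundle $x_\zeta$ satisfying (17), and in particular $|x_\zeta(0)-\zeta|\le C_0\eta$.

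Given $x_0\in\Omega(\delta)$, the continuous map
$$\zeta\mapsto x_0+\zeta-x_\zeta(0)$$
sends the closed ball of radius $C_0\eta$ about $x_0$ into itself. By Brouwer's theorem it has a fixed point $\zeta$, and then $x_\zeta(0)=x_0$. Assign the schedule of $x_\zeta$ to $x_0$.

All assigned schedules belong to one bundle, which gives $N$ and $\tau$. The exponential bound and the finite-time statement come from Proposition 3.

It remains to bound $V$. For $t\ge T$ we have $|x_\zeta(t)|\le C_0\eta$. For $t<T$,
$$|x_\zeta(t)-\xi_\zeta(t)|\le C_0\eta,\qquad V(\xi_\zeta(t))\le\beta(V(\zeta),t)+\eta,\qquad|\zeta-x_0|\le C_0\eta.$$
The function $V$ is uniformly continuous on bounded sets. The function $\beta$ is uniformly continuous on $[0,v]\times[0,\infty)$, since it is continuous and tends to zero uniformly as $t\to\infty$. Hence the first inequality in (8) holds once $\eta$ is small enough, independently of $T$. ∎

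**Proof of Theorem 3.** Statement 2 clearly implies statement 1. For the converse, fix $\lambda$ and $x_0$.

By Krener's theorem [17], the rank condition provides a schedule of $n$ pairs whose endpoint from $x_0$ has a nonsingular derivative with respect to the holding times. Varying these times slightly, we reach every point of an open set $O$, still with a nonsingular derivative. Let $(\xi,u)$ be a solution as in statement 1 with $\xi(0)\in O$. With $r$ from Proposition 3, choose $t_0\ge1$ such that $|\xi(t)|+|u(t)|\le\frac r3t^{-\kappa}$ for $t\ge t_0$.

For any $\eta>0$ and all large $T$, the shifted solution $\xi(t_0+\cdot)$ satisfies (16) with $\eta/2$ in place of $\eta$. Replace its input on $[0,T]$ by its averages over sufficiently short intervals. By continuous dependence on the input, this gives a bundle over a single point that satisfies (15) and (16). By Proposition 3, there are states arbitrarily close to $\xi(t_0)$ that have a schedule with $x(t)=O(e^{-\lambda t})$.

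Next, approximate $u$ on $[0,t_0]$ in measure by uniformly bounded step functions with values in $U$. For a close enough approximation, the backward solution from $\xi(t_0)$ starts in $O$. The same then holds for all terminal states near $\xi(t_0)$. Hence some $x_1\in O$ has a schedule with $x(t)=O(e^{-\lambda t})$.

By the implicit function theorem, every state near $x_0$ is steered to $x_1$ by the same $n$ input values, with holding times bounded away from zero. Concatenating the schedules proves statement 2 near $x_0$. A finite covering gives the uniformity on compact sets. ∎
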